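# Direct Tomography for Matrix Product States at Every Length Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time method that reconstructs a matrix product state from a number of copies that need not grow with the length of the chain. From $N$ copies of any MPS with local dimension $d$ and bond dimension $\chi$, it returns a single MPS of the same bond dimension whose expected infidelity on every interval of $\ell$ sites is $O(\ell d\chi^2/N)$. No injectivity, gap or translation invariance is assumed. A variant with mixed output reaches infidelity $\epsilon$ on all $\ell$-site intervals of an $n$-site chain, with probability $1-\delta$, from $O((\ell d\chi^2+\log(n/\delta))/\epsilon)$ copies. Both bounds are optimal for all $\ell$ between $4\lceil\log_d\chi\rceil$ and $n$. The variant accepts arbitrary states, and its guarantee on an interval depends only on the truncation errors at the cuts touching that interval.

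---

A matrix product state (MPS) on $n$ qudits is specified by about $d\chi^2$ parameters per site. Landon-Cardinal, Liu and Poulin [1] showed that every MPS can be learned in polynomial time by disentangling one site after another (see also [2]). In their analysis errors accumulate along the chain, so the precision demanded at each site grows with $n$.

Later work sharpened this analysis and extended it to agnostic learning [3–6]. The best polynomial-time bounds we know of are cubic in $n$ [4, 5]. Explicitly, $O(n^3(d^2\chi^2+\log(n/\delta))/\epsilon^2)$ copies suffice for global infidelity $\epsilon$ [5]. No global guarantee can cost fewer than order $n$ copies, so even an optimal one would say nothing about a long chain of which only a few copies are available.

Here we show that the accumulation of errors can be removed. Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and for an interval $I=[a,b]$ put
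$$\Delta_I(\rho,\sigma)=1-F(\rho_I,\sigma_I).$$
Recall that $\sqrt{\Delta_I}$ obeys the triangle inequality. Throughout, $d\ge2$ and $C$ is an absolute constant.

**Theorem 1.** *Given $N$ copies of a pure open-boundary MPS $\psi$ of bond dimension $\chi$, one can output in time $\mathrm{poly}(n,d,\chi,N)$ a pure MPS $\phi$ of bond dimension $\chi$ such that, for every interval $I$,*
$$\mathbb E\,\Delta_I(\psi,\phi)\le C\,|I|\,d\chi^2/N .$$

For an arbitrary state $\rho$, let $t_i$ be the sum of all but the $\chi$ largest eigenvalues of $\rho_{[1,i]}$, with $t_0=0$. Put $\gamma_I=t_{a-1}+\dots+t_b$. This vanishes for an MPS of bond dimension $\chi$.

**Theorem 2.** *Given $N$ copies of any state $\rho$, one can output in time $\mathrm{poly}(n,d,\chi,N,\log(1/\delta))$ a state $\hat\rho$, described by a purifying MPS of bond dimension $\chi$ with on-site ancillas, such that, for every interval $I$,*
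$$\Pr\Big[\Delta_I(\rho,\hat\rho)>C\,\frac{|I|\,d\chi^2+\log(1/\delta)}{N}\Big]\le\delta+2N\gamma_I .$$

**Theorem 3.** *Let $\chi\ge2$, $4\lceil\log_d\chi\rceil\le\ell\le n$ and $\epsilon,\delta\le1/16$. For MPS of bond dimension $\chi$, expected infidelity $\epsilon$ on each interval of length $\ell$ takes $\Theta(\ell d\chi^2/\epsilon)$ copies. Infidelity $\epsilon$ on all these intervals at once, with probability $1-\delta$, takes $\Theta((\ell d\chi^2+\log(n/\delta))/\epsilon)$ copies.*

The protocols are not told $I$ or $\ell$, so one output is optimal at all these scales. Ordinary tomography is the endpoint $\ell=n$, where the cost is linear in $n$. The price is that our measurements act jointly on the $N$ copies, whereas [1] measures one copy at a time.

Several ingredients have precedents. The sweep comes from [1], and the test applied at each cut is that of Soleimanifar and Wright [7]. The terminal measurement combines random purification [8] with Hayashi's measurement [9], as in Pelecanos, Spilecki, Tang and Wright [10]. The main new steps are an exact locality property of the sweep (Lemmas 1 and 2) and a tail bound obtained by polynomial extrapolation in the number of copies (Lemma 5).

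***Collective MPS tomography.*** The idea is to carry a $\chi$-dimensional memory for each copy. At each site, one measurement selects a $\chi$-dimensional subspace of memory and site, and compresses all $N$ copies into it. The outcome is the next MPS tensor. The same copies then move on, and there is no postselection.

Write $m=d\chi$, $D=d\chi^2$ and $\kappa_N=\binom{N+D-1}{N}$. We use Schur–Weyl duality in the forms
$$(\mathbb C^r)^{\otimes N}=\bigoplus_\lambda Q^r_\lambda\otimes P_\lambda,\qquad \mathrm{Sym}^N(\mathbb C^r\otimes\mathbb C^{r'})=\bigoplus_\lambda Q^r_\lambda\otimes Q^{r'}_\lambda .$$
Here $\lambda$ is a Young diagram with $N$ boxes, and
$$\dim Q^r_\lambda=\frac{(r)_\lambda\dim P_\lambda}{N!},\qquad (r)_\lambda=\prod_{(i,j)\in\lambda}(r+j-i).\tag{1}$$
This vanishes exactly when $\lambda$ has more than $r$ rows. Let $\Pi_\lambda$ be the central projectors of the group algebra of $S_N$, and let $\Pi$ be their sum over diagrams with at most $\chi$ rows. Define the central elements
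$$Y_r=\sum_{\pi\in S_N}r^{\mathrm{cycles}(\pi)}\pi=\sum_\lambda(r)_\lambda\Pi_\lambda,\qquad Z=Y_\chi Y_m^{-1}.$$
Negative powers are always taken on the support.

For a Haar-random isometry $A:\mathbb C^\chi\to\mathbb C^m$, Schur's lemma and (1) give $\int(AA^\dagger)^{\otimes N}dA=Z$. Hence the operators
$$K_A=(A^\dagger)^{\otimes N}Z^{-1/2}$$
form an instrument on the range of $\Pi$. They intertwine permutations of the copies. Replacing $(m,\chi)$ by $(D,1)$ gives *Hayashi's measurement* $\kappa_N|g\rangle\langle g|^{\otimes N}dg$ on $\mathrm{Sym}^N(\mathbb C^D)$.

We need two known facts [8, 10]. First, let $\Xi$ be a state supported on $\mathrm{Sym}^N(X\otimes\mathbb C^r)$, with marginal $\Xi_X$ on $X^{\otimes N}$. Twirling it by $U^{\otimes N}$, with $U\in U(r)$, gives
$$N!\,(\Xi_XY_r^{-1}\otimes1)\,\Pi_{\rm sym}.\tag{2}$$
Indeed, by Schur's lemma the result is $(T\otimes 1)\Pi_{\rm sym}$ for a permutation-invariant $T$, and tracing out $(\mathbb C^r)^{\otimes N}$ gives $TY_r/N!=\Xi_X$.

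Second, suppose $r\dim X=D$, apply Hayashi's measurement, and keep only the marginal $\tau$ of $g$ on $X$. By (2), applied to $|g\rangle\langle g|^{\otimes N}$, this is equivalent to measuring $X^{\otimes N}$ alone with
$$M_{X,r}(d\tau)=N!\,\kappa_N\,\tau^{\otimes N}Y_r^{-1}\,\nu_{X,r}(d\tau).\tag{3}$$
Here $\nu_{X,r}$ is the law of the $X$ marginal of a Haar-random unit vector in $X\otimes\mathbb C^r$. We abbreviate $M=M_{\mathbb C^\chi,m}$.

The protocol starts with memory $B_0=\mathbb C^\chi$ in the state $|0\rangle$ for each copy. Call cut $i$ *narrow* if the memory $B_i$ has dimension $\chi$. For $i=1,\dots,n$, let $L=B_{i-1}\otimes H_i$, where $H_i$ is site $i$, and proceed as follows.

1. Perform the projective test $\{\Pi,1-\Pi\}$ on $L^{\otimes N}$.

2. (*Regular step.*) If cut $i-1$ is narrow and the test passes, apply the instrument $K_A$. Record the outcome $A_i:B_i\to B_{i-1}\otimes H_i$, where $B_i=\mathbb C^\chi$.

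3. (*Break.*) Otherwise, measure $\lambda$ on $L^{\otimes N}$, remove the $Q_\lambda$ register, and replace it by the highest weight vector. If $\lambda$ has $r$ rows, the result lies in $(\mathbb C^r)^{\otimes N}$. Keep it as the new memory, with $B_i=\mathbb C^{\max(\chi,r)}$. If cut $i-1$ is narrow, also measure $M\otimes1_{H_i^{\otimes N}}$ and record the outcome $\sigma_{i-1}$. This POVM commutes with permutations, so it acts on the removed register only.

At the end, if cut $n$ is narrow, measure $M$ and record $\sigma_n$.

To assemble the estimate, consider a maximal run $i,\dots,j$ of narrow cuts. Steps $i+1,\dots,j$ were regular, and $\sigma_j$ was recorded. Assign to sites $i+1,\dots,j$ the state
$$\mathrm{Tr}_{B_i}\big(A_{i+1}\cdots A_j\,\sigma_j\,A_j^\dagger\cdots A_{i+1}^\dagger\big),\tag{4}$$
where identity factors are omitted. Assign $|0\rangle$ to each remaining site. The tensor product $\hat\rho$ of these states has a purifying MPS of bond dimension $\chi$. At the other cuts $k$ of a run, define recursively
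$$\sigma_{k}=\mathrm{Tr}_{H_{k+1}}(A_{k+1}\sigma_{k+1}A_{k+1}^\dagger).$$
Since the $A_k$ are isometries, formula (4) then also gives the marginal of $\hat\rho$ on every subinterval of a run.

For Theorem 1 no break will occur. We output $\phi\propto\langle0|_{B_0}A_1\cdots A_n|v\rangle$, where $v$ is a top eigenvector of $\sigma_n$.

For Theorem 2 we run the protocol on the *doubled chain*, which has an extra qudit in state $|0\rangle$ after every site. The extra qudits are traced out of the estimate.

***Efficiency.*** We use three known algorithms, each with cost polylogarithmic in the inverse error.

* The Schur transform on $(\mathbb C^r)^{\otimes N}$, and the Clebsch–Gordan transforms $Q^r_\lambda\otimes\mathbb C^r\to\bigoplus_\mu Q^r_\mu$ from which it is built, have circuits of size $\mathrm{poly}(r,N)$ [11]. They use the Gelfand–Tsetlin basis, in which the tableaux with entries at most $\chi$ span $Q_\lambda^\chi\subseteq Q_\lambda^r$.
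* A polynomial-time channel maps $\tau^{\otimes N}$ to $N$ copies of a uniformly random purification of $\tau$ [8].
* If a circuit contains $V/\alpha$ as a block, with $V$ an isometry and $\alpha$ known, then oblivious amplitude amplification applies $V$ using the circuit and its inverse $O(\alpha)$ times [12].

The Schur transform implements the test and the register replacement. For a regular step, take $A^\dagger$ to be the first $\chi$ rows of $U\in U(m)$, and let $q_\lambda(U)$ be the action of $U$ on $Q^m_\lambda$. The functions $e_{\lambda xy}=(\dim Q^m_\lambda)^{1/2}q_\lambda(U)_{xy}$ are orthonormal in $L^2(U(m))$, and we store them by their labels. In these bases the isometry $u\mapsto(U\mapsto K_Au)$ reads
$$|\lambda,y,p\rangle\mapsto(\dim Q^\chi_\lambda)^{-1/2}\sum_x e_{\lambda xy}\otimes|\lambda,x,p\rangle ,$$
with $x$ ranging over tableaux with entries at most $\chi$.

This uniform superposition can be prepared one entry of the Gelfand–Tsetlin pattern at a time, provided we can count the completions of a partly filled row. The count is a sum of Weyl's Vandermonde dimension formula over independent ranges of the unfilled entries. By multilinearity it is a single determinant, computable in polynomial time.

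It remains to read out $U$, which we do by simulating queries to it in the Fourier basis, as in [13]. If $C_{\mu j}:Q^m_\lambda\to Q^m_\mu$ are the blocks of the Clebsch–Gordan transform, then $U_{jk}\,q_\lambda(U)=\sum_\mu C_{\mu j}^\dagger q_\mu(U)C_{\mu k}$. So multiplication by $U_{jk}$ acts on the labels as
$$\sum_\mu\big(\dim Q^m_\lambda/\dim Q^m_\mu\big)^{1/2}\;\overline{C_{\mu j}}\otimes C_{\mu k}.$$
There are at most $m$ terms. Each coefficient is at most $\sqrt m$, because $Q^m_\lambda\subseteq Q^m_\mu\otimes(\mathbb C^m)^*$. The isometry $\sum_{jk}U_{jk}\otimes|j\rangle\langle k|$ is therefore a linear combination of $m^3$ circuit blocks, and amplitude amplification applies it in polynomial time.

Querying halves of maximally entangled states and performing standard tomography now determines $U$, up to a phase, within error $\eta$. This takes $\mathrm{poly}(m,1/\eta)$ queries, times the logarithm of the inverse failure probability. The queries are diagonal in $U$. Discarding the $L^2$ register thus realizes the ideal instrument, followed by a slightly noisy classical report of its outcome.

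To measure $M$, permute the copies at random, apply random purification with purifier $\mathbb C^\chi\subseteq\mathbb C^m$, and apply Hayashi's measurement. Permutation-invariant states are linear combinations of tensor powers, so the purification channel yields a symmetric extension of its input, and (3) applies.

Round the reports to isometries and density matrices, with $\eta=1/(nN)$. This moves $\hat\rho$ and each $\sigma_i$ by $O(1/N)$ in trace norm, which affects only $C$. We make the total circuit error and readout failure probability at most $1/N$ for Theorem 1, and at most $\delta/2$ for Theorem 2. From now on we analyze the ideal protocol.

***Accuracy.*** We first show that the error on an interval is unaffected by the rest of the sweep. We then bound that error, and finally treat states that are not exactly MPS.

The matrix $\sigma_i$ may be computed from arbitrarily many noisy tensors. Nevertheless, it is distributed exactly as if it had been measured directly. The underlying fact is that $\nu_{\mathbb C^\chi,m}$ is stationary under Haar-random transfer maps; compare the Wishart fixed point in [14].

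**Lemma 1.** *Suppose cut $i$ is narrow. Whatever the state of the memory and the remaining sites, the rest of the protocol produces $\sigma_i$ according to the POVM $M$ on $B_i^{\otimes N}$.*

*Proof.* For $i=n$ this is the definition. Assume the claim for $i$, and let cut $i-1$ be narrow. The operator $M\otimes1$ on $L^{\otimes N}$ commutes with $\Pi$, so a failed test contributes $(1-\Pi)(M\otimes1)$ to the POVM of $\sigma_{i-1}$. We must show that a passed test contributes $\Pi(M\otimes1)$.

By the induction hypothesis, the joint POVM of $(A_i,\sigma_i)$ is
$$K_A^\dagger M(d\sigma)K_A\,dA=N!\,\kappa_N\,(A\sigma A^\dagger)^{\otimes N}\,Y_\chi^{-1}\,\nu_{\mathbb C^\chi,m}(d\sigma)\,dA,$$
since $Z^{-1}Y_m^{-1}=Y_\chi^{-1}$. Under $\nu_{\mathbb C^\chi,m}(d\sigma)\,dA$, the matrix $\tau=A\sigma A^\dagger$ has law $\nu_{L,\chi}$. Indeed, both laws are unitarily invariant, and the two marginals of a vector in $\mathbb C^\chi\otimes\mathbb C^m$ have the same nonzero spectrum. So $\tau$ is produced by $M_{L,\chi}$.

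Every permutation-invariant state on $L^{\otimes N}$ supported on $\Pi$ extends, by formula (2), to a state on $\mathrm{Sym}^N(B_{i-1}\otimes H_i\otimes\mathbb C^\chi)$. By (3), $\tau$ is distributed as the $L$ marginal of the outcome of Hayashi's measurement on this extension. Hence $\sigma_{i-1}=\mathrm{Tr}_{H_i}\tau$ is distributed as the $B_{i-1}$ marginal of that outcome.

The complementary factor $H_i\otimes\mathbb C^\chi$ has dimension $m$, so a second use of (3) shows that this is the distribution given by $M$. The two POVMs being compared are permutation invariant and supported on $\Pi$, so they are equal. ∎

Purify $\rho$ to a state $\psi$, using an untouched reference placed to the right of site $n$. Fix $I=[a,b]$ of length $\ell$, and suppose that $\psi$ has Schmidt rank at most $\chi$ at the cuts $a-1,\dots,b$. Compress everything left of $I$ isometrically into $B=\mathbb C^\chi$, and everything right of $I$ into $E=\mathbb C^m$. This gives a state $\Psi\in B\otimes H_I\otimes E$ with $\Psi_I=\rho_I$.

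The *short experiment* applies $\ell$ regular steps to $\Psi^{\otimes N}$, starting with memory $B$, and then applies Hayashi's measurement to the final memory together with $E$. Its outcomes, renumbered, define the unit vector $\Phi=A_1\cdots A_\ell\,g$.

**Lemma 2.** *Under this rank assumption, cuts $a-1,\dots,b$ are almost surely narrow, and $\hat\rho_I$ has the same distribution as $\Phi_I$.*

*Proof.* Every step has Kraus operators that intertwine permutations. The memory and the unprocessed systems therefore stay in their joint symmetric subspace, where the two sides carry the same Young diagram. Averaged over outcomes, the unprocessed systems keep their initial state. At the cuts in question this is the $N$th tensor power of a state of rank at most $\chi$. So the diagram has at most $\chi$ rows, and these cuts are narrow.

By (4), $\hat\rho_I$ is a function of $A_a,\dots,A_b$ and $\sigma_b$. By Lemma 1, their joint law is obtained by performing steps $a,\dots,b$ and then measuring $M$. By (3), the short experiment produces $\Phi_I$ by this same measurement of $(B\otimes H_I)^{\otimes N}$.

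Applying $U^{\otimes N}$ to the incoming memory only replaces $A_a$ by $(U\otimes1)A_a$, which does not change (4). We may therefore twirl the incoming memory in both experiments. Once the systems to the right of $I$ are compressed into $E$, both averaged input states are supported on $\mathrm{Sym}^N(B\otimes H_I\otimes E)$ and have the same marginal on $(H_I\otimes E)^{\otimes N}$. By (2), their twirls coincide. ∎

Put $\omega=\langle\Phi|\Psi\rangle$. By monotonicity of the fidelity, it now suffices to bound $1-|\omega|^2$ in the short experiment.

Let $\mu$ be the product of the Haar measures on $A_1,\dots,A_\ell,g$. It does not depend on $N$. Let $Z_i$ be $Z$ acting by permutations of the prefix $B\otimes H_1\otimes\dots\otimes H_i$. Being central, $Z_i$ commutes with permutations of any longer prefix. So the $Z_i$ commute with one another and with $\Pi_{\rm sym}$.

By the intertwining property, the outcome has density $|f_N|^2$ with respect to $\mu$, where
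$$f_N=\sqrt{\kappa_N}\,\Big\langle\Phi^{\otimes N}\Big|\prod_iZ_i^{-1/2}\Big|\Psi^{\otimes N}\Big\rangle.\tag{5}$$
Integrating over $g,A_\ell,\dots,A_1$ in turn gives
$$\int|\Phi\rangle\langle\Phi|^{\otimes N}d\mu=\kappa_N^{-1}\,Z_1\cdots Z_\ell\,\Pi_{\rm sym}.\tag{6}$$
In particular $\|f_N\|_{L^2(\mu)}=1$ for every $N$. We will also use a form of the quantum union bound [15].

**Lemma 3.** *Let $v$ be a unit vector, $0\le T_i\le1$, and $s=\sum_i\langle v|1-T_i|v\rangle$. Then $\|v-T_\ell\cdots T_1v\|^2\le s$ and $|1-\langle v|T_\ell\cdots T_1|v\rangle|\le2s$.*

*Proof.* Put $S_i=1-T_i$ and $e_i=v-T_i\cdots T_1v$, so that $e_i=S_iv+T_ie_{i-1}$. The map $(x,y)\mapsto S_i^{1/2}x+T_i^{1/2}y$ is a contraction. Hence
$$\|e_i\|^2\le\langle v|S_i|v\rangle+\|e_{i-1}\|^2-\langle e_{i-1}|S_i|e_{i-1}\rangle.$$
Summing gives $\|e_\ell\|^2+\sum_i\langle e_{i-1}|S_i|e_{i-1}\rangle\le s$. Since $e_\ell=\sum_iS_i(v-e_{i-1})$, the Cauchy–Schwarz inequality gives $|\langle v|e_\ell\rangle|\le2s$. ∎

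**Lemma 4.** *In the short experiment, $\mathbb E(1-|\omega|^2)\le(4\ell+1)D/N$.*

*Proof.* Work on $N+1$ copies, with $v=\Psi^{\otimes N+1}$. Let $Z_i$ act on the first $N$ copies, and let $Z_i'$ be its analogue on all $N+1$. By Cauchy–Schwarz, (5) and (6),
$$\mathbb E|\omega|^2=\|\omega f_N\|^2\ge|\langle f_{N+1},\omega f_N\rangle|^2=\frac{N+1}{N+D}\,\Big|\langle v|\prod_jZ_j'^{\,1/2}\prod_iZ_i^{-1/2}|v\rangle\Big|^2.$$
Since $Z_j'$ commutes with $Z_i$ for $j\le i$, the operator product equals $T_\ell\cdots T_1$, where $T_i=Z_i'^{\,1/2}Z_i^{-1/2}$.

Let $\lambda\subset\lambda'$ be the diagrams of prefix $i$ on $N$ and $N+1$ copies, and let $c$ be the column index minus the row index of the added box. If $\lambda'$ has at most $\chi$ rows, then $T_i^2=(\chi+c)/(m+c)$. Otherwise $T_i=0$. Thus $0\le T_i\le1$.

In the state $v$ only the first case occurs, and there $1-T_i\le1-T_i^2\le m/(\chi+c)$. By permutation invariance, $\lambda$ has conditional probability $\dim P_\lambda/\dim P_{\lambda'}$ given $\lambda'$. So (1) gives
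$$\mathbb E\Big[\frac1{\chi+c}\,\Big|\,\lambda'\Big]=\frac1{N+1}\sum_{\lambda\subset\lambda'}\frac{\dim Q^\chi_\lambda}{\dim Q^\chi_{\lambda'}}\le\frac\chi{N+1}.$$
The inequality holds because, by Pieri's rule, the inequivalent representations $Q^\chi_\lambda$ all occur in $Q^\chi_{\lambda'}\otimes(\mathbb C^\chi)^*$.

Lemma 3 therefore applies with $s\le\ell D/N$, and the squared matrix element is at least $1-4s$. Since $(N+1)/(N+D)\ge1-D/N$, the claim follows. ∎

*Proof of Theorem 1.* By Lemma 2 there is no break. Let $g$ purify $\sigma_n$, so that $A_1\cdots A_ng$ purifies $\hat\rho$. We obtain $\phi$ from this vector by projecting $B_0$ onto $|0\rangle$ and the purifier onto its top Schmidt vector. The weight removed is at most
$$q=(1-\langle0|\sigma_0|0\rangle)+(1-\|\sigma_n\|_\infty),$$
so $\Delta_I(\hat\rho,\phi)\le q$ for every $I$.

By Lemma 1, $\sigma_0$ is the outcome of $M$ on $|0\rangle^{\otimes N}$. By (3), it is distributed as a marginal of Hayashi's estimate of $|0\rangle|0\rangle$, whose mean infidelity is $1-\kappa_N/\kappa_{N+1}\le D/N$.

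The final memory is supported on $\mathrm{Sym}^N(B_n)$, so it has the same twirl as $|0\rangle^{\otimes N}$. Hence the spectrum of $\sigma_n$ has the same law as that of $\sigma_0$. It follows that $\mathbb Eq\le2D/N$, and Lemmas 2 and 4 give
$$\mathbb E\,\Delta_I(\psi,\phi)\le2\,\mathbb E\,\Delta_I(\psi,\hat\rho)+2\,\mathbb Eq\le14\,|I|\,D/N.$$
To avoid normalizing a very short vector, we may output any product state when $q>1/2$. This only replaces $q$ by $2q$. ∎

The reason for doubling the chain is that each factor $Z_i^{-1/2}$ then occurs twice in (5). As we now show, $Z^{-1}$ is a sum of operators that each involve few copies.

**Lemma 5.** *Consider the short experiment on $2\ell$ sites, with every second site in the state $|0\rangle$. Then*
$$\Pr[1-|\omega|^2>\epsilon]\le e^{10\ell D-N\epsilon/2}.$$

*Proof.* We begin with a Chu–Vandermonde identity. Take integers $y\ge N$ and $0\le x\le y$, and a Haar-random projector $P$ of rank $x$ on $\mathbb C^y$. Expanding $\mathbb E(1-P)^{\otimes N}$ gives
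$$\sum_\lambda\frac{(y-x)_\lambda}{(y)_\lambda}\Pi_\lambda=\sum_{S\subseteq[N]}(-1)^{|S|}\sum_{\theta\vdash|S|}\frac{(x)_\theta}{(y)_\theta}\Pi_\theta^S,$$
where $\Pi^S_\theta$ acts on the copies in $S$. Since $y\ge N$, this is an identity in the group algebra.

Multiply by $\Pi$. By the branching rule, this removes every $\lambda$ and $\theta$ with more than $\chi$ rows. What remains is an identity of rational functions of $(x,y)$ with no pole at $y=\chi$. Setting $y=\chi$ and $x=\chi-m$ yields
$$Z^{-1}=\sum_SG_S\,\Pi,\qquad G_S=(-1)^{|S|}\sum_{\substack{\theta\vdash|S|\\ \le\chi\text{ rows}}}\frac{(\chi-m)_\theta}{(\chi)_\theta}\Pi^S_\theta.\tag{7}$$
The coefficients do not depend on $N$. They vanish when $\theta$ has more than $m-\chi$ columns, so $G_S=0$ unless $|S|\le\chi(m-\chi)<D$.

On vectors whose extra sites are all $|0\rangle$, we have $Z_{2i-1}=Z_{2i}$. Every $Z_j$ preserves this subspace, so the operator in (5) can be replaced by $\prod_{i=1}^\ell Z_{2i}^{-1}$. Every $Z_j$ also preserves the condition that all prefixes have at most $\chi$ rows. We may therefore substitute (7) for each factor in turn and omit $\Pi$.

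Group the resulting terms by the union of their $\ell$ sets $S$. This union has some size $t<k$, where $k=\ell D$, and each copy outside it contributes a factor $\omega$. Thus
$$f_N=\sqrt{\kappa_N}\sum_{t<k}\binom Nt\,\beta_t\,\omega^{N-t},$$
where $\beta_t$ depends on $\Phi$ and $\Psi$ but not on $N$.

Assume $N\ge4k$, since otherwise the lemma is trivial. Then $f_N$ vanishes where $\omega=0$. Elsewhere, for every number of copies $N'$,
$$f_{N'}=\sqrt{\kappa_{N'}}\,\omega^{N'}p(N'),$$
where $p$ is a polynomial of degree less than $k$ whose coefficients depend on the outcome.

Put $h=\lfloor N/(4k)\rfloor\ge N/(8k)$ and $N_j=(k+j)h$ for $j=1,\dots,k$. These nodes lie in $[N/8,N/2]$. Lagrange interpolation gives $p(N)=\sum_jc_j\,p(N_j)$, with
$$\sum_j|c_j|\le\sum_j\frac{(8k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(16k)^{k-1}}{(k-1)!}\le(16e)^k.$$
Also $\kappa_N/\kappa_{N_j}\le8^D\le8^k$ and $|\omega|^{N/2}\le|\omega|^{N_j}$. Therefore, pointwise,
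$$|f_N|\,|\omega|^{-N/2}\le8^{k/2}\sum_j|c_j|\,|f_{N_j}|.$$
Each $f_{N_j}$ has unit norm in $L^2(\mu)$. Hence $\mathbb E|\omega|^{-N}\le8^k(16e)^{2k}\le e^{10k}$, and Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* Doubling does not change Schmidt ranks. If $\gamma_I=0$, Lemmas 2 and 5 show that
$$\Delta_I(\rho,\hat\rho)\le\frac{20|I|D+2\ln(4/\delta)}N\tag{8}$$
except with probability $\delta/4$.

In general we may assume $\gamma_I<1/(2N)$, since otherwise the claim is empty. We truncate as in [16], but only at the cuts touching $I$. Let $\psi$ purify $\rho$, and let $R_i$ project the first $i$ sites onto their top $\chi$ eigenvectors. Define the unit vector $\psi'\propto R_{a-1}\cdots R_b\psi$.

The projector $R_i$ enforces Schmidt rank at most $\chi$ at cut $i$, and the projectors applied after it act on one side of that cut. So $\psi'$ satisfies the rank assumption of Lemma 2. By Lemma 3, $1-|\langle\psi|\psi'\rangle|^2\le\gamma_I$.

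It follows that $\psi^{\otimes N}=\alpha\,\psi'^{\otimes N}+w$, with $|\alpha|\le1$ and $\|w\|^2\le N\gamma_I$. An event of probability at most $\delta/4$ on input $\psi'$ thus has probability at most $\delta/2+2N\gamma_I$ on input $\psi$. Apply this to the event that $\Delta_I(\psi',\hat\rho)$ exceeds the right side of (8). Since $\Delta_I(\psi,\psi')\le1/(2N)$, the triangle inequality gives the theorem. ∎

***Optimality.*** We now prove Theorem 3. The upper bounds follow from Theorem 1, and from Theorem 2 with a union bound over intervals. For the lower bounds, we first exhibit a large linear space consisting entirely of MPS.

Let $y=\lfloor\chi/2\rfloor$ and $r=\lceil\log_d\chi\rceil$. For a string $x\in\{0,\dots,d-1\}^\ell$, let $u_j$ and $v_j$ be the integers with base-$d$ expansions $x_1\cdots x_j$ and $x_\ell\cdots x_{j+1}$. Then $u_j$ is nondecreasing in $j$ and $v_j$ is nonincreasing. Let $W$ be spanned by the zero string and by the strings for which some $j$ satisfies
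$$u_{j-1}<y\le u_j,\qquad v_j<y.$$
At every cut $i$, each of these strings has $u_i<y$ or $v_i<y$. The coefficient matrix of any vector in $W$ is thus supported on the union of $y$ rows and $y$ columns, and has rank at most $\chi$.

Each $j$ with $r<j\le\ell-r$ contributes $(d-1)y^2$ strings, and the string determines $j$. So $w=\dim W$ satisfies $w-1\ge\ell d\chi^2/36$.

Place a Haar-random $\psi\in W$ on one interval, with $|0\rangle$ elsewhere, and write $w_N=\binom{N+w-1}N$. We apply the standard bound for pure-state estimation [9]. Since $\mathbb E|\psi\rangle\langle\psi|^{\otimes N+s}=\Pi^{(N+s)}_{\rm sym}/w_{N+s}$ and $\Pi_{\rm sym}^{(N+s)}\le\Pi_{\rm sym}^{(N)}\otimes1$, any estimate $\tau$ made from $N$ copies obeys
$$\mathbb E\langle\psi|\tau|\psi\rangle^s\le\frac{w_N}{w_{N+s}}\le\Big(1+\frac{s(w-1)}{N+s}\Big)^{-1}.$$
With $s=1$, the expected infidelity is at least $(w-1)/(N+w)$. This proves the first lower bound.

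With $s=\lfloor1/(2\epsilon)\rfloor$, infidelity at most $\epsilon$ with probability at least $1/2$ makes the left side at least $1/4$. This forces
$$N+s\ge s(w-1)/3.\tag{9}$$

Next, put each site independently in one of two equally likely pure states with mutual infidelity $5\epsilon$. An estimate with infidelity at most $\epsilon$ on every site identifies all $n$ choices. By Helstrom's bound, one choice can be identified with probability at most $1-(1-5\epsilon)^N/4$. Optimal guessing probabilities multiply over independent ensembles, as one sees by tensoring solutions of the dual semidefinite program.

Success probability $1-\delta$ therefore requires $(1-5\epsilon)^N\le8\delta/n$, that is, $N=\Omega(\log(n/\delta)/\epsilon)$. In particular $s=O(N)$, so (9) also gives $N=\Omega(\ell d\chi^2/\epsilon)$. ∎

***Comparison with local methods.*** Classical shadows [17] estimate all $\ell$-site marginals from a number of copies logarithmic in $n$. With single-site measurements the general bound is exponential in $\ell$, and the estimates need not be marginals of any one state. Other results that avoid a polynomial dependence on the length of the chain use additional structure, such as a Gibbs form with suitable concentration properties [18] or translation invariance [19].

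One could also learn disjoint blocks of length $L$ and average over a shift of their boundaries, in the spirit of the local approximations of [20]. Even with an optimal learner for each block, the resulting bound is of order $Ld\chi^2/N+\ell/L$. This is at best the square root of our rate, and $L$ must be tuned to $\ell$.

Our sweep makes no such cuts in an MPS, and it keeps the ability of [1] to handle non-injective states. For a GHZ state, Theorem 1 recovers any fixed-length marginal to constant accuracy from $O(1)$ copies. The same protocol recovers the global relative phase once $N$ is a large enough multiple of $n$.

***Conclusion.*** The cost of learning an MPS is set by the length scale on which accuracy is wanted, and one efficient sweep attains the optimal cost at every scale covered by Theorem 3. Some questions remain. Our exponential tail bound is proved for the mixed output, while the pure output is controlled in expectation. The bounds concern intervals, so a correlation between two distant sites is charged for the distance between them. Finally, we do not know whether these rates can be reached efficiently without collective measurements.

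---

**References**

[1] O. Landon-Cardinal, Y.-K. Liu and D. Poulin, *Efficient direct tomography for matrix product states*, arXiv preprint (February 2010).

[2] M. Cramer et al., *Efficient quantum state tomography*, Nat. Commun. **1**, 149 (2010).

[3] A. Bakshi et al., *Learning the closest product state*, arXiv:2411.04283.

[4] Lin, Chia and Hung, *Efficient closest matrix product state learning in logarithmic depth*, preprint (2025).

[5] M. C. Caro, N. McHugh and S. Strelchuk, *Parameterised graph theory for tensor networks*, arXiv:2609.04165.

[6] C. Cedillo Vayson de Pradenne and J. Cotler, *Proper agnostic learning of matrix product states and tree tensor networks*, arXiv:2609.30148.

[7] M. Soleimanifar and J. Wright, *Testing matrix product states*, SODA 2022.

[8] E. Tang, J. Wright and M. Zhandry, *Conjugate queries can help*, preprint (2025); restated as Theorem 1.1 of [10].

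[9] M. Hayashi, J. Phys. A **31**, 4633 (1998).

[10] A. Pelecanos, J. Spilecki, E. Tang and J. Wright, *Mixed state tomography reduces to pure state tomography*, arXiv:2511.15806.

[11] D. Bacon, I. L. Chuang and A. W. Harrow, Phys. Rev. Lett. **97**, 170502 (2006); arXiv:quant-ph/0601001.

[12] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, *Quantum singular value transformation and beyond*, STOC 2019.

[13] D. Grinko and S. Yoshida, *Quantum simulation of random unitaries from Clebsch–Gordan transforms*, arXiv:2509.26623.

[14] S. Leontica and A. G. Green, *An unbiased measure over the matrix product state manifold*, arXiv:2505.00073.

[15] J. Gao, Phys. Rev. A **92**, 052331 (2015).

[16] F. Verstraete and J. I. Cirac, Phys. Rev. B **73**, 094423 (2006).

[17] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[18] C. Rouzé and D. Stilck França, *Learning quantum many-body systems from a few copies*, arXiv:2107.03333.

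[19] M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé and A. Winter, *Learning finitely correlated states: stability of the spectral reconstruction*, arXiv:2312.07516.

[20] A. M. Dalzell and F. G. S. L. Brandão, Quantum **3**, 187 (2019).
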